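# Proportional Loads Are Not Enough: Certifying Secure Settlement with Logarithmic Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market that settles by stake-backed voting must check that no coalition of voters can gain more from false outcomes than it loses to slashing. Liu, Yang, Zhao, Nayak, and Zhang use a certificate based on proportional restaking loads and prove that it admits only secure batches. However, it can reject a batch of $m$ markets in which every attack costs almost $m$ times its gain, even with two voters per market. We ask how large a security margin an efficient certificate needs.

Let $k$ be the largest number of voters in one market. We give a deterministic polynomial-time test that admits only secure batches and admits everything the proportional certificate admits. It also admits every batch whose margin is at least $(1+o(1))\ln k$, whatever the number of markets. We prove that the leading constant is optimal unless $\mathrm P=\mathrm{NP}$: for every $\eta>0$ and all large $k$, it is NP-hard to tell insecure batches from those with margin $(1-\eta)\ln k$. Finally, on an explicit family of batches, the new test lowers the fixed-pool rewards needed for settlement liveness from at least $m^2/2$ to at most $5m/4$.

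## 1 Introduction

When the outcome of a prediction market is challenged, voters can decide it while placing collateral at risk. In the protocol of Liu et al. [1], challenged markets are processed in batches, and one voter's collateral may back several of them. A coalition can then collect the gains from many false outcomes while losing its collateral only once.

The protocol therefore checks an *admission certificate* before voting begins. The certificate divides each market's stake requirement among its voters in proportion to their voting weights and verifies that no voter is overloaded. The economic-security theorem of [1, Theorem 4.5] says that a batch passing this check has no profitable attack. The condition originates with EigenLayer [2] and was extended to partial commitments by Bar-Zur and Eyal [4]. Mamageishvili and Sudakov [5] describe EigenLayer's condition as the only available general security condition that can be checked in polynomial time.

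The theorem leaves open which secure batches are turned away. This matters because voters choose their own commitments. A small voter who joins every market can cause a rejection even when its votes are of almost no use to an attacker. Exact security checking is coNP-complete [4], so some false rejections are expected, but that result does not say how severe they must be.

Call the smallest cost-to-gain ratio of any attack the batch's *security margin*. Our question is: *how large must the margin be before an efficient certificate is sure to recognize that the batch is secure?*

**Our certificate.** We let the collateral charged to a market differ from the voting weights in that market, and we choose the charges by linear programming. The charges are only bookkeeping, so the voting, reward, and slashing rules stay as they are. Table 1 summarizes the result.

| Admission test | Admits only secure batches | Margin that guarantees admission |
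|---|---|---|
| Proportional certificate [1, 2, 4] | Yes | Exactly $m$, already for $k=2$ |
| **Charging test (this paper)** | **Yes** | $\ln k+O((\ln k)^{2/3})$, and at most $k+1$ |
| Any polynomial-time test, if $\mathrm P\ne\mathrm{NP}$ | Required | At least $(1-o(1))\ln k$ |

*Table 1: Worst-case guarantees for $m$ markets, where $k$ is the largest number of voters in one market. Asymptotics are as $k\to\infty$.*

**Contributions.**

- **A two-sided security guarantee.** Our polynomial-time test keeps the security guarantee of [1] and admits a strictly larger class of batches. This class includes every batch with margin $(1+o(1))\ln k$, for arbitrary rational stakes, commitments, gains, and corruption thresholds (Theorem 4.1).
- **A matching lower bound.** Unless $\mathrm P=\mathrm{NP}$, no efficient test improves the leading constant. This holds even with all-or-nothing commitments and any one fixed rational corruption threshold in $(0,1)$ (Theorem 4.4).
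- **Cheaper liveness.** The liveness guarantees of [1] remain valid under the new test. On an explicit family of batches, the fixed-pool rewards required fall by a factor of at least $2m/5$ (Proposition 5.2).

## 2 Settlement and Admission

We recall the model of [1] and then measure how conservative its certificate can be.

### 2.1 Model Primitives

**Voters and markets.** Each voter $i$ in a finite set $V$ has slashable stake $\sigma_i>0$. A batch $S$ contains $m\ge1$ markets. Market $j$ has manipulation gain $\pi_j>0$ and corruption threshold $\alpha_j\in(0,1]$. Voter $i$ commits $w_{ij}\in[0,\sigma_i]$ to market $j$, with no bound on the sum over markets. Write
$$
W_j(A):=\sum_{i\in A}w_{ij},\qquad W_j:=W_j(V),\qquad \theta_j:=\alpha_jW_j .
$$
We assume $W_j>0$, since a batch with an unsupported market is never admitted. The *committee* of market $j$ is $N_j:=\{i:w_{ij}>0\}$, and $k:=\max_j|N_j|$.

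We write $\sigma(B)$ and $\pi(C)$ for sums over sets, $x^+$ for $\max\{x,0\}$, and $\mathsf H_n$ for $\sum_{s=1}^n1/s$. Inputs to algorithms are rational.

**Coalitional attacks.** An attack is a matrix $a$ with $0\le a_{ij}\le w_{ij}$. It corrupts the markets $C(a):=\{j:\sum_i a_{ij}\ge\theta_j\}$ and has cost
$$
\operatorname{cost}(a):=\sum_{i\in V}\min\Big\{\sigma_i,\sum_{j\in C(a)}a_{ij}\Big\}.
$$

**Definition 2.1 (Security margin).** For $\gamma>0$, the pair $(S,w)$ is *$\gamma$-secure* if $\operatorname{cost}(a)\ge\gamma\,\pi(C(a))$ for every attack $a$. Its *margin* is the largest such $\gamma$. It is *economically secure* if it is $1$-secure.

The case $\gamma=1$ is the security notion of [1]. General $\gamma$ is the analogue of the multiplicative slack of Durvasula and Roughgarden [3].

### 2.2 The Proportional Certificate

Let $r_j:=\pi_j/\alpha_j$. The certificate of [1], which we call the *proportional certificate*, requires
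$$
W_j\ge r_j\quad(j\in S),\qquad\qquad \sum_{j\in S}r_j\frac{w_{ij}}{W_j}\le\sigma_i\quad(i\in V).
$$

**Proposition 2.2 (Margin required by proportional loads).** Every $m$-secure pair passes the proportional certificate. For every $\alpha\in(0,1]$ and $0<\gamma<m$, there is a $\gamma$-secure pair with $m$ markets, $k=2$, and all thresholds equal to $\alpha$ that fails it.

In the example, each market has its own large voter, and one small voter joins every market. The large voters alone make attacks expensive, yet proportional loads overload the small voter. The proof is in Appendix A.1.

## 3 Certificate Design

### 3.1 Charging Schemes

An attacker obtains votes in two ways. It can sacrifice a voter's entire stake and use that voter in every market, or it can pay for votes one market at a time. If it sacrifices the set $B$, the remaining *shortfall* in market $j$ is
$$
d_j(B):=(\theta_j-W_j(B))^+ .
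$$

**Lemma 3.1 (Attack normal form).** The pair $(S,w)$ is $\gamma$-secure if and only if
$$
\gamma\,\pi(C)\le\sigma(B)+\sum_{j\in C}d_j(B)\qquad\text{for all }B\subseteq V,\ C\subseteq S. \tag{1}
$$

Our certificate splits (1) into one condition per market.

**Definition 3.2 (Charging scheme).** A *charging scheme of level $\gamma$* consists of numbers $y_{ij}\ge0$, for $j\in S$ and $i\in N_j$, such that
$$
\sum_{j:\,i\in N_j}y_{ij}\le\sigma_i\qquad(i\in V), \tag{2}
$$
$$
\sum_{i\in A}y_{ij}+d_j(A)\ge\gamma\pi_j\qquad(j\in S,\ A\subseteq N_j). \tag{3}
$$

**Lemma 3.3 (Security of charging schemes).** A pair with a charging scheme of level $\gamma$ is $\gamma$-secure. If a pair passes the proportional certificate, then $y_{ij}=r_jw_{ij}/W_j$ is a charging scheme of level $1$.

Both lemmas are proved in Appendix A.1.

### 3.2 The Admission Test

Checking (3) is a knapsack problem, so we round the charges to a grid. Let $\bar y_{ij}$ be $y_{ij}$ rounded down to a multiple of $\pi_j/k^2$.

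> **Algorithm 1 (Charging test).**
>
> 1. If $(S,w)$ passes the proportional certificate, admit it.
> 2. Otherwise, use the ellipsoid method to search for a charging scheme of level $1+1/k$. Handle each queried or returned point $y$ as follows.
>    - If $y$ violates nonnegativity or (2), return the violated inequality.
>    - Otherwise, if $\bar y$ satisfies (3) at level $1$, stop and admit with witness $\bar y$.
>    - Otherwise, find $(j,A)$ at which $\bar y$ fails. Return inequality (3) for $(j,A)$ at level $1+1/k$.
> 3. If the search reports that no scheme exists, reject.

**Lemma 3.4 (Efficient search and verification).** Algorithm 1 can be implemented in deterministic polynomial time. Every pair it admits has a charging scheme of level $1$, and it admits every pair with a scheme of level $1+1/k$. A witness can be verified with $O(k^3)$ arithmetic operations per market.

The proof is in Appendix A.2. Because witnesses can be verified, the search may be left to an untrusted party.

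## 4 Economic Security

We first state the guarantee of the charging test and then show that its margin is asymptotically optimal.

### 4.1 The Two-Sided Guarantee

Define
$$
K(k):=\min\Big\{k,\ \min_{0<\varepsilon<2/5}\frac{\ln k+\varepsilon^{-2}}{1-5\varepsilon/2}\Big\},\qquad \kappa(k):=\Big(1+\frac1k\Big)K(k).
$$
Then $K(k)\ge1$ and $\kappa(k)\le k+1$. For large $k$, the choice $\varepsilon=(\ln k)^{-1/3}$ gives
$$
\kappa(k)=\ln k+O\big((\ln k)^{2/3}\big).
$$

**Theorem 4.1 (Economic security with guaranteed admission).** Algorithm 1 runs in deterministic polynomial time. For every rational pair $(S,w)$ with largest committee size $k$:

1. if the pair is admitted, it is economically secure;
2. if it passes the proportional certificate, it is admitted;
3. if it is $\kappa(k)$-secure, it is admitted.

Parts 1 and 2 contain [1, Theorem 4.5]. Part 3 is the new guarantee, and it rests on a converse to Lemma 3.3.

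**Theorem 4.2 (Existence of charging schemes).** For every $\gamma>0$, every $K(k)\gamma$-secure pair has a charging scheme of level $\gamma$.

**Proof intuition.** If no scheme exists, duality gives a fractional attack that uses each voter $i$ to an extent $x_i$. At each scale $t>0$, we form a random coalition:

- A voter with large $x_i/t$ always joins.
- A voter with intermediate $x_i/t$ joins with probability $x_i/t$.
- A voter with very small $x_i/t$ is dropped.

The intermediate range spans a factor of $k$. Integrating over $t$ therefore multiplies the stake used by about $\ln k$. A differential inequality shows that the same integral recovers almost all of every market's fractional gain, whatever the voting weights. Some coalition then violates (1). Appendix A.3 proves both theorems.

### 4.2 Limits of Efficient Certificates

The logarithm in Theorem 4.2 is necessary, with no complexity assumption.

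**Proposition 4.3 (Harmonic gap).** For every $k$, some economically secure pair with committees of size $k$ has no charging scheme of level above $1/\mathsf H_k$.

One might hope that a different kind of certificate does better. The next theorem rules this out under standard assumptions.

**Theorem 4.4 (Optimality of the margin).** Fix a rational $\alpha\in(0,1)$ and any $\eta\in(0,1)$. For every sufficiently large fixed $k$, it is NP-hard to distinguish pairs that are not economically secure from pairs that are $((1-\eta)\ln k)$-secure. This holds even when every committee has $k$ voters, every threshold equals $\alpha$, and $w_{ij}\in\{0,\sigma_i\}$ for all $i,j$.

So unless $\mathrm P=\mathrm{NP}$, no polynomial-time test satisfies parts 1 and 3 of Theorem 4.1 with $(1-\eta)\ln k$ in place of $\kappa(k)$. The reduction is deterministic and many-one. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, the same limit applies to every system of polynomial-size, efficiently verifiable security witnesses, however long they take to find.

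**Proof intuition.** We reduce from 2-to-1 games. The batch has $Q=k^{1-o(1)}$ layers of markets, each with total gain about $1$. The number of votes needed in layer $s$ is proportional to $s$.

A good labeling yields a coalition of stake about $1$ whose votes in layer $s$ are concentrated in a $1/s$ fraction of the markets. This coalition gains about $\mathsf H_Q$. Without a good labeling, votes cannot be concentrated in this way, and a stake of $x$ wins only about $x$ layers' worth of gain. Dividing all gains by slightly less than $\ln k$ gives the stated gap. The proofs are in Appendix A.4.

## 5 Settlement Liveness

We now turn to the rewards needed to obtain an admitted profile.

**Participation game.** Under the fixed-pool rule of [1], market $j$ offers a pool $R_j\ge0$, and voter $i$ pays a cost $c_{ij}\ge0$ to take part in it. The voter's payoff is
$$
\sum_{j:\,w_{ij}>0}\Big(R_j\frac{w_{ij}}{W_j}-c_{ij}\Big).
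$$
The pools provide *settlement liveness* under an admission test if there are a set $H\subseteq V$ and commitments $w_H^\star$ with the following property. Whatever the voters outside $H$ commit, the joint profile is admitted and every member of $H$ is playing a best response. This is [1, Definition 5.3] with the test as a parameter.

**Corollary 5.1 (Liveness under the charging test).** Pools that provide liveness under the proportional certificate also provide it under the charging test. So do any pools that support a rational, $\kappa(k)$-secure pure equilibrium, where $k$ is the largest committee size in that equilibrium.

The first claim is Theorem 4.1(2). The second is Theorem 4.1(3) with $H=V$.

**Reward savings.** The reduction in expenditure can be unbounded.

**Proposition 5.2 (Reward separation).** For every $m$ and rational $\alpha\in(0,1]$, there is a batch of $m$ markets with common threshold $\alpha$, together with participation costs, such that:

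1. some commitment profile passes the proportional certificate;
2. all pools providing liveness under the proportional certificate satisfy $\sum_jR_j\ge m^2/2$;
3. some pools with $\sum_jR_j\le5m/4$ provide liveness under the charging test.

The example has a small voter with zero costs, who joins every market. Under proportional loads, the protocol must pay many other voters merely to dilute this voter. The proof is in Appendix A.5.

## 6 Discussion

**Full slashing.** In the restaking model of [3], commitments are all-or-nothing and every attacker loses its entire stake. Security in that model is condition (1) with every positive shortfall replaced by $+\infty$. Theorems 4.1 and 4.2 hold after the same replacement in (3), as noted in Appendix A.3. Theorem 4.4 also holds, because the replacement preserves $\gamma$-security and the profitable attack in our reduction has no shortfall.

**Where the improvement arises.** If the protocol could dictate commitments, proportional loads would support any batch with $\sum_jr_j\le\sigma(V)$ [1, Appendix B]. Security always requires $\pi(S)\le\sigma(V)$, so with a common threshold $\alpha$ this capacity is within a factor $1/\alpha$ of the best possible. The unbounded improvements in this paper concern commitments that voters choose.

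**Constants.** The leading constant $1$ is asymptotic. For a concrete bound, $\varepsilon=1/5$ gives $K(k)\le\min\{k,\,2\ln k+50\}$. These are worst-case guarantees, and the test also admits many pairs with smaller margins. We have not evaluated it on market data. The second-order term in the optimal margin remains open.

## 7 Related Work

**Restaking networks.** Durvasula and Roughgarden [3] show that a security margin limits cascading losses, and they use EigenLayer's condition [2] as a computable proxy for the margin. Bar-Zur and Eyal [4] introduce the divisible attacks used here. They prove a strict-inequality form of the proportional certificate and the coNP-completeness of exact checking. Mamageishvili and Sudakov [5] study splitting restaked collateral into separate proof-of-stake systems. Their splitting changes the voting weights, whereas ours does not. They also exhibit a secure network that violates the proportional condition by a factor of order $m$, using large committees and small thresholds. Proposition 2.2 is a simple variant of that observation. We know of no earlier efficient certificate with a logarithmic admission guarantee.

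**Density problems.** Finding the best attack resembles finding a dense subhypergraph. Shi et al. [6] study the case of equal voting weights and no divisible attacks, under the name minimum density sub-collection. They obtain an $O(r_{\max}\log^2m)$ approximation, where $r_{\max}$ is the largest number of votes required. Their configuration linear program corresponds to the dual of our charging program in that case. Ran et al. [7] remove the dependence on $r_{\max}$ for the associated bicriteria covering problem, leaving a polylogarithmic factor. Bengali et al. [8] give factor-$k$ approximations for densest subhypergraphs with monotone partial rewards on hyperedges of size at most $k$.

**Techniques.** Condition (3) is a core-type constraint, as in the cost of stability of weighted voting games [9]. Knapsack-based separation is standard in that literature.

Integrating over scales follows Charikar's rounding for densest subgraphs [10]. We also use knapsack-cover inequalities [11]. Their combination with boosted independent rounding comes from work on generalized min-sum set cover [12, 13]. Our differential inequality was suggested by the unbiased estimator in priority sampling [14].

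The lower bound uses the 2-to-1 Games Theorem [15, 16], biased long codes [17], and standard Fourier analysis [18].

## 8 Conclusions

Choosing collateral charges separately from voting weights gives an efficient admission test that is secure and admits every batch with margin $(1+o(1))\ln k$. Unless $\mathrm P=\mathrm{NP}$, no efficient test has a smaller leading constant. The test can replace the certificate of [1] without losing any liveness guarantee, and on some batches it reduces the required fixed-pool rewards by a factor linear in the batch size.

## References

[1] J. Liu, S. Yang, X. Zhao, K. Nayak, and F. Zhang. The oracle is not enough: Secure settlement for prediction markets. arXiv:2611.31866, 2026.

[2] EigenLayer Team. EigenLayer: The restaking collective. Whitepaper, 2023.

[3] N. Durvasula and T. Roughgarden. Robust restaking networks. ITCS, 2025. arXiv:2407.21785.

[4] R. Bar-Zur and I. Eyal. Elastic restaking networks. arXiv:2503.00170, 2025.

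[5] A. Mamageishvili and B. Sudakov. The cost of secure restaking vs. proof-of-stake. arXiv:2505.24440, version of March 2026.

[6] Y. Shi, Y. Ran, Z. Zhang, J. Willson, G. Tong, and D.-Z. Du. Approximation algorithm for the partial set multi-cover problem. arXiv:1811.08185, 2018.

[7] Y. Ran, Z. Zhang, S. Tang, and D.-Z. Du. Breaking the $r_{\max}$ barrier: Enhanced approximation algorithms for partial set multicover problem. INFORMS Journal on Computing, 2021.

[8] V. Bengali, N. Tatti, I. Kumpulainen, F. Adriaens, and N. Veldt. The densest SWAMP problem: Subhypergraphs with arbitrary monotonic partial edge rewards. arXiv:2506.12998, 2025.

[9] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, and J. S. Rosenschein. The cost of stability in coalitional games. arXiv:0907.4385, 2009.

[10] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX, 2000.

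[11] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.

[12] N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. SODA, 2010.

[13] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. SODA, 2021.

[14] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. Journal of the ACM, 2007.

[15] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? STOC, 2018.

[16] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. Annals of Mathematics, 2023.

[17] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. Annals of Mathematics, 2005.

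[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[19] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## Appendix A: Omitted Proofs

### A.1 Attacks and Charging Schemes

**Proof of Lemma 3.1.** Suppose (1) holds, and fix an attack $a$. Let $C=C(a)$ and $B=\{i:\sum_{j\in C}a_{ij}\ge\sigma_i\}$. In each market $j\in C$, the voters outside $B$ supply at least $d_j(B)$. Hence
$$
\operatorname{cost}(a)=\sigma(B)+\sum_{j\in C}\sum_{i\notin B}a_{ij}\ge\sigma(B)+\sum_{j\in C}d_j(B)\ge\gamma\pi(C).
$$

Conversely, fix $B$ and $C$. In each $j\in C$, use all commitments of $B$ and exactly $d_j(B)$ from the other voters. This is possible because $d_j(B)\le W_j-W_j(B)$. Use nothing outside $C$. The resulting attack corrupts exactly $C$, and its cost is at most the right side of (1). So $\gamma$-security implies (1). ∎

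**Proof of Lemma 3.3.** Given $B$ and $C$, apply (3) with $A=B\cap N_j$, sum over $j\in C$, and use (2). This gives (1).

For the proportional charges, (2) is the load condition. Since $r_j/W_j\le1$,
$$
\sum_{i\in A}y_{ij}+d_j(A)\ge\frac{r_j}{W_j}\big(W_j(A)+d_j(A)\big)\ge\frac{r_j}{W_j}\theta_j=\pi_j .
$$
This is (3) at level $1$. ∎

**The star profile.** Fix $0<\xi<\alpha$. Voters $1,\dots,m$ have stake $1$, and voter $0$ has stake $\xi$. Market $j$ has threshold $\alpha$ and gain $\pi$. Its committee is $\{0,j\}$, with both voters fully committed.

If $j\notin A$, then $d_j(A)\ge\alpha(1+\xi)-\xi\ge\alpha-\xi$. Therefore
$$
y_{jj}=\alpha-\xi,\quad y_{0j}=0\qquad\text{is a charging scheme of level }(\alpha-\xi)/\pi. \tag{4}
$$

**Proof of Proposition 2.2.** For an $m$-secure pair, (1) with $B=\emptyset$ and $C=\{j\}$ gives $W_j\ge mr_j$. Voter $i$'s proportional load is then at most $\sum_jw_{ij}/m\le\sigma_i$.

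For the second claim, take the star profile with $\pi=\alpha(1+2\xi)/m$. Voter $0$ has load $\xi(1+2\xi)/(1+\xi)>\xi$, so the certificate fails. By (4) and Lemma 3.3, the margin is at least $m(\alpha-\xi)/(\alpha(1+2\xi))$. This tends to $m$ as $\xi\to0$. ∎

### A.2 Proof of Efficient Search and Verification

**Proof of Lemma 3.4.** *Verification.* Suppose $\bar y$ violates (3) at level $1$ for some $(j,A)$. Then $\sum_{i\in A}\bar y_{ij}=h\pi_j/k^2$ for an integer $0\le h<k^2$. For each such $h$, the knapsack dynamic program finds a set with this total charge and the largest $W_j(A)$, and hence the smallest shortfall. Its table has at most $k+1$ rows and $k^2$ columns. So $O(k^3)$ operations either verify (3) for market $j$ or produce a violated set. Condition (2) is checked directly.

*Separation.* If $\bar y$ fails at $(j,A)$, then
$$
\sum_{i\in A}y_{ij}+d_j(A)\le\sum_{i\in A}\bar y_{ij}+\frac{\pi_j}{k}+d_j(A)<\Big(1+\frac1k\Big)\pi_j .
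$$
Let $\mathcal P$ be the polytope of schemes of level $1+1/k$. Every inequality returned by Algorithm 1 is thus valid for $\mathcal P$ and violated by $y$. In particular, the algorithm stops and admits at any $y\in\mathcal P$.

*Search.* We use the following result [19, Theorem 6.4.1]. Suppose a rational polyhedron is given by a strong separation oracle and a bound on the encoding length of each defining inequality. Then one can find a point in it, or decide that it is empty, in oracle-polynomial time.

The inequalities defining $\mathcal P$ have polynomial encoding length. Until Algorithm 1 stops, its answers are those of a valid separation oracle for $\mathcal P$. Hence it ends in polynomial time and rejects only if $\mathcal P$ is empty.

An admission in step 1 has a level-$1$ scheme by Lemma 3.3. An admission in step 2 has the scheme $\bar y$, because rounding down preserves (2). ∎

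### A.3 Proof of the Two-Sided Guarantee

**Restatement of the guarantee.** Write $K=K(k)$. We must show that every $K\gamma$-secure pair has a charging scheme of level $\gamma$. The main step turns separate fractional attacks on the markets into one measure on coalitions.

**Lemma A.1 (Rounding).** Let $x_i\ge0$ for $i\in V$, and let $\lambda_{jA}\ge0$ for $j\in S$ and $A\subseteq N_j$. Suppose
$$
\sum_{A\ni i}\lambda_{jA}\le x_i\qquad(j\in S,\ i\in N_j). \tag{5}
$$
Then there is a finite measure $\nu$ on the nonempty subsets of $V$ such that
$$
\nu\{B:i\in B\}\le Kx_i\qquad(i\in V), \tag{6}
$$
$$
\nu\{B:W_j(B)\ge\theta\}\ge\sum_{A:\,W_j(A)\ge\theta}\lambda_{jA}\qquad(j\in S,\ \theta>0). \tag{7}
$$

**Proof.** We give one construction for each term in the definition of $K$. When checking (7) for a given $j$ and $\theta$, call a set $A$ *winning* if $W_j(A)\ge\theta$. Let $z$ be the right side of (7). We may assume $z>0$.

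*The factor $k$.* For $t>0$, let $B_t=\{i:kx_i>t\}$. Let $\nu(B)$ be the Lebesgue measure of $\{t:B_t=B\}$. Then (6) holds with factor $k$.

Fix $t<z$. By (5), the sets $A\subseteq N_j$ not contained in $B_t$ have total $\lambda_j$-mass at most $k\cdot t/k<z$. So $B_t$ contains a winning set, and (7) follows.

*The logarithmic factor.* Fix $\varepsilon\in(0,2/5)$ and define
$$
g(s):=\begin{cases}1,&s\ge\varepsilon^2,\\ s,&\varepsilon^2/k\le s<\varepsilon^2,\\ 0,&s<\varepsilon^2/k.\end{cases}
$$
Let $B_t$ contain each voter $i$ independently with probability $g(x_i/t)$. For $B\ne\emptyset$, put
$$
\nu(B):=\frac1{1-5\varepsilon/2}\int_0^\infty\Pr[B_t=B]\,dt .
$$
This is finite because $B_t$ is empty for large $t$. Direct integration gives
$$
\int_0^\infty g(x_i/t)\,dt=x_i(\varepsilon^{-2}+\ln k),
$$
so (6) holds with the required factor. For (7), we must show that
$$
\int_0^\infty\Pr[B_t\text{ is winning}]\,dt\ge(1-5\varepsilon/2)\,z. \tag{8}
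$$
Dividing $x$, $\lambda$, and $t$ by $z$, we may assume $z=1$.

*Step 1: removing large and small voters.* Let
$$
L:=\{i\in N_j:x_i\ge\varepsilon\},\qquad I:=\{i\in N_j:\varepsilon/k\le x_i<\varepsilon\}.
$$
Consider $t\in[\varepsilon,1/\varepsilon]$. Every $i\in L$ has $x_i/t\ge\varepsilon^2$, so $L\subseteq B_t$. Every $i\in I$ has $\varepsilon^2/k\le x_i/t<1$, so $g(x_i/t)\ge x_i/t$.

If $L$ is winning, the integral in (8) is at least $1/\varepsilon-\varepsilon>1$, and we are done. Otherwise, for $i\in N_j\setminus L$, define
$$
b_i:=\min\Big\{1,\frac{w_{ij}}{\theta-W_j(L)}\Big\}.
$$
Every winning $A\subseteq N_j$ satisfies the knapsack-cover inequality $\sum_{i\in A\setminus L}b_i\ge1$. Indeed, either some term equals $1$, or no term is truncated and $W_j(A\setminus L)\ge\theta-W_j(L)$.

Average this inequality over the winning sets with weights $\lambda_{jA}$ and apply (5). This gives $\sum_{i\in N_j\setminus L}b_ix_i\ge1$. The voters with $x_i<\varepsilon/k$ contribute at most $\varepsilon$, so
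$$
\sum_{i\in I}b_ix_i\ge1-\varepsilon. \tag{9}
$$

Let $J_t$ contain each $i\in I$ independently with probability $p_i=x_i/t$. Write $b(J)=\sum_{i\in J}b_i$ and $P(t):=\Pr[b(J_t)\ge1]$. If $b(J)\ge1$, then $L\cup J$ is winning. We can couple the random sets so that $L\cup J_t\subseteq B_t$. Hence $\Pr[B_t\text{ is winning}]\ge P(t)$ on $[\varepsilon,1/\varepsilon]$.

*Step 2: a differential inequality.* Let $h(J):=\min\{1,b(J)\}$ and $F(t):=\mathbb E\,h(J_t)$. This expectation is multilinear in the probabilities $p_i$, and
$$
p_i\frac{\partial}{\partial p_i}\mathbb E\,h(J_t)=\mathbb E\Big[\mathbf 1\{i\in J_t\}\big(h(J_t)-h(J_t\setminus\{i\})\big)\Big].
$$
Since $t\,dp_i/dt=-p_i$, the chain rule gives
$$
\frac{d}{dt}\big(tF(t)\big)=\mathbb E\Big[h(J_t)-\sum_{i\in J_t}\big(h(J_t)-h(J_t\setminus\{i\})\big)\Big].
$$
If $b(J_t)<1$, the bracket equals $b(J_t)-\sum_{i\in J_t}b_i=0$. Otherwise it is at most $1$, because $h$ is monotone and at most $1$. Therefore $(tF(t))'\le P(t)$.

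*Step 3: integration.* For every $J$, we have $h(J)\ge1-\prod_{i\in J}(1-b_i)$. By independence and (9),
$$
F(1/\varepsilon)\ge1-\prod_{i\in I}(1-\varepsilon b_ix_i)\ge1-e^{-\varepsilon(1-\varepsilon)}\ge\varepsilon-\tfrac32\varepsilon^2 .
$$
Also $F(\varepsilon)\le1$. Step 2 now yields
$$
\int_\varepsilon^{1/\varepsilon}P(t)\,dt\ge\frac{F(1/\varepsilon)}{\varepsilon}-\varepsilon F(\varepsilon)\ge1-\tfrac52\varepsilon .
$$
This proves (8). ∎

**Proof of Theorem 4.2.** Let the pair be $K\gamma$-secure. Since $K\ge1$, Lemma 3.1 with $B=\emptyset$ gives $\theta_j\ge\gamma\pi_j$. Define
$$
f_j(B):=\big(\gamma\pi_j-d_j(B)\big)^+=\int_{\theta_j-\gamma\pi_j}^{\theta_j}\mathbf 1\{W_j(B)\ge\theta\}\,d\theta. \tag{10}
$$
For $y\ge0$, condition (3) is equivalent to $\sum_{i\in A}y_{ij}\ge f_j(A)$.

Suppose no scheme of level $\gamma$ exists. By Farkas' lemma, there are $x,\lambda\ge0$ that satisfy (5) and
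$$
\sum_{j,A}\lambda_{jA}f_j(A)>\sum_i\sigma_ix_i .
$$
Take $\nu$ from Lemma A.1. Integrating (7) as in (10), and then using (6), gives
$$
\sum_B\nu(B)\sum_jf_j(B)\ \ge\ \sum_{j,A}\lambda_{jA}f_j(A)\ >\ \sum_i\sigma_ix_i\ \ge\ \frac1K\sum_B\nu(B)\sigma(B).
$$
So some $B$ has $K\sum_jf_j(B)>\sigma(B)$. With $C=\{j:f_j(B)>0\}$, this says
$$
K\gamma\,\pi(C)>\sigma(B)+K\sum_{j\in C}d_j(B)\ge\sigma(B)+\sum_{j\in C}d_j(B).
$$
By Lemma 3.1, this contradicts $K\gamma$-security. ∎

**Proof of Theorem 4.1.** The running time and part 1 follow from Lemmas 3.4 and 3.3. Part 2 is step 1 of the algorithm. For part 3, Theorem 4.2 with $\gamma=1+1/k$ supplies a scheme of that level, so Lemma 3.4 gives admission. ∎

Under full slashing, (10) becomes $f_j(B)=\gamma\pi_j\mathbf 1\{W_j(B)\ge\theta_j\}$. One then applies (7) at $\theta=\theta_j$, and the rest of the argument is unchanged.

### A.4 Proofs of the Lower Bounds

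**Proof of Proposition 4.3.** Take $k$ voters of stake $1$, each fully committed to markets $1,\dots,k$. Let $\alpha_j=j/k$ and $\pi_j=1$. For any $B$, exactly $|B|$ markets have zero shortfall, and every other market has shortfall at least $1$. So (1) holds with $\gamma=1$.

In a scheme of level $\gamma$, every set of $j$ voters carries charge at least $\gamma$ in market $j$. Averaging over these sets gives $\sum_iy_{ij}\ge\gamma k/j$. Summing over $j$ and using (2) gives $\gamma k\mathsf H_k\le k$. ∎

The rest of this subsection proves Theorem 4.4.

**The starting problem.** A *2-to-1 game* is a bipartite multigraph with edge set $E$. Left vertices $v$ take labels in $[2q]$, and right vertices $u$ take labels in $[q]$. Each edge $e=(v,u)$ carries a map $\phi_e:[2q]\to[q]$ under which every label has exactly two preimages. A labeling satisfies $e$ if $\phi_e$ sends the label of $v$ to the label of $u$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

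**Theorem A.2 (2-to-1 Games Theorem [15, 16]).** For every $\zeta\in(0,1/2)$, there is a $q$ such that it is NP-hard, under deterministic many-one reductions, to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

The reduction is given in [15], and [16] completes the proof of its combinatorial hypothesis. Edge weights can be replaced by parallel edges with arbitrarily small constant error, so we use the unweighted form.

**Parameters.** Fix a rational $\varepsilon$ with $0<\varepsilon\le\eta/6$. Set
$$
N=k-2,\quad \ell=\lceil\ln k\rceil,\quad \delta=\frac{\ell^2}{N},\quad Q=\Big\lfloor\frac N{\ell^6}\Big\rfloor,\quad \tau=\frac\delta\ell,\quad \zeta=\frac{\tau^2}{Q\ell}.
$$
Let $\beta=1-(1-\delta)^2$, so that $\delta\le\beta\le2\delta$. Throughout, $k$ is sufficiently large in terms of $\varepsilon$ and $\alpha$ alone. In particular,
$$
Q\delta\le\ell^{-4},\qquad \mathsf H_Q\le\ell,\qquad \mathsf H_Q=(1-o(1))\ln k .
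$$
Take a game from Theorem A.2 with this $\zeta$. A *random right vertex* means the right endpoint of a uniformly random edge.

**Ordinary voters.** There is one ordinary voter for each triple
$$
(e,\omega,c)\in E\times[N]^{2q}\times[N].
$$
Its *vertex* is the left endpoint of $e$, and its *seat* is $c$. Its *string* $X\in\{0,1\}^{2q}$ has $X_a=1$ exactly when $\omega_a\le\ell^2$. A uniform $\omega$ thus gives independent bits of mean $\delta$.

All ordinary voters have the same stake $\sigma_*$, chosen so that their total stake is $1/\delta$. Then
$$
N\sigma_*=\frac1{\delta|E|N^{2q}}\le\frac1N. \tag{11}
$$

**Random panels.** For an edge $e$ and a layer $s\in[Q]$, define a random triple $(X,Z,Y)$:

- $X\in\{0,1\}^{2q}$ has independent bits of mean $\delta$.
- For $b\in[q]$, $Z_b$ is the OR of the two bits $X_a$ with $\phi_e(a)=b$. It has mean $\beta$.
- $Y_b$ is the OR of $Z_b$ and a fresh independent bit, whose mean is chosen so that $Y_b$ has mean $1/s$. This is possible because $s\beta\le2\ell^{-4}<1$.

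The pairs $(Z_b,Y_b)$ are independent across $b$, and their law does not depend on $e$. Given $Z$, the strings $X$ and $Y$ are independent. Since $X_a\le Z_{\phi_e(a)}\le Y_{\phi_e(a)}$, we have
$$
\mathbb E[X_a\mid Y]=s\delta\,Y_{\phi_e(a)},\qquad \mathbb E[Z_b\mid Y]=s\beta\,Y_b. \tag{12}
$$

The random *panel* $D_s$ of layer $s$ is drawn as follows. Choose a random right vertex $u$, and choose $Y\in\{0,1\}^q$ with independent bits of mean $1/s$. Then, independently for each seat $c\in[N]$:

1. choose a uniform edge $e=(v,u)$ at $u$;
2. draw $X$ from its conditional law given $Y$, for this $e$ and $s$;
3. add a uniform ordinary voter with vertex $v$, string $X$, and seat $c$.

The panel consists of $N$ distinct voters. Its *quota* is $h_s:=\lceil(1-2\varepsilon)s\ell^2\rceil$. For a set $B$ of ordinary voters, define
$$
\Gamma(B):=\sum_{s=1}^Q\Pr\big[\,|B\cap D_s|\ge h_s\big].
$$

**Lemma A.3 (Completeness).** If the game has value at least $1-\zeta$, then some $B$ has $\sigma(B)=1$ and $\Gamma(B)\ge(1-\varepsilon)\ln k$.

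**Proof.** Fix a labeling that satisfies at least a $1-\zeta$ fraction of the edges. Let $B$ contain the voters whose string has a $1$ at the label of their vertex. These form a $\delta$ fraction of the ordinary voters, so $\sigma(B)=1$.

By Markov's inequality, with probability at least $1-\zeta/\varepsilon$, a random right vertex $u$ has at least a $1-\varepsilon$ fraction of its edges satisfied. Independently, $Y$ has a $1$ at the label of $u$ with probability $1/s$.

Fix such a $u$ and $Y$. By (12), the seats are filled from $B$ independently, each with probability at least $(1-\varepsilon)s\delta$. So $|B\cap D_s|$ stochastically dominates a binomial variable with mean $(1-\varepsilon)s\ell^2$ and variance at most $s\ell^2$. By Chebyshev's inequality, it misses the quota with probability at most $(\varepsilon\ell)^{-2}$. For large $k$, it follows that
$$
\Gamma(B)\ge(1-\zeta/\varepsilon)\big(1-(\varepsilon\ell)^{-2}\big)\mathsf H_Q\ge(1-\varepsilon)\ln k .\qquad∎
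$$

**Lemma A.4 (Soundness).** If the game has value at most $\zeta$, then every set $B$ of ordinary voters satisfies $(1-4\varepsilon)\Gamma(B)\le\sigma(B)+\varepsilon$.

**Proof.** Let $F_v(X)$ be the fraction of the voters with vertex $v$ and string $X$ that belong to $B$. For a right vertex $u$, define
$$
G_u(Z):=\mathbb E_{e=(v,u)}\,\mathbb E[F_v(X)\mid Z],\qquad p_u:=\mathbb E\,G_u(Z),
$$
where $e$ is a uniform edge at $u$. Both $F_v$ and $G_u$ take values in $[0,1]$. The fraction of ordinary voters in $B$ is $\mathbb E_up_u$, so
$$
\sigma(B)=\mathbb E_u\,p_u/\delta. \tag{13}
$$

Let $\chi(z)=(z-\beta)/\sqrt{\beta(1-\beta)}$. The products $\prod_{b\in J}\chi(Z_b)$, for $J\subseteq[q]$, form an orthonormal basis. Write $\widehat G_u(J)$ for the coefficients of $G_u$ in this basis. Define $\widehat F_v(J)$ in the same way for bits of mean $\delta$. Call $u$ *special* if $|\widehat G_u(\{b\})|\ge\tau$ for some $b$.

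*Step 1: few vertices are special.* Give each special $u$ such a label $b$. Each left vertex $v$ picks a nonempty set $J$ with probability $\widehat F_v(J)^2$ and takes the least element of $J$ as its label. By Parseval's identity, these probabilities sum to at most $1$. All remaining labels are arbitrary.

Consider an edge $e=(v,u)$ at a special $u$ with label $b$. The function $\chi(Z_b)$ has mean zero and norm one, and it depends only on the bits of $X$ in $\phi_e^{-1}(b)$. By Cauchy–Schwarz, $e$ is satisfied with probability at least
$$
\sum_{\emptyset\ne J\subseteq\phi_e^{-1}(b)}\widehat F_v(J)^2\ \ge\ \big(\mathbb E[F_v(X)\chi(Z_b)]\big)^2 .
$$
The average of $\mathbb E[F_v(X)\chi(Z_b)]$ over the edges at $u$ is $\widehat G_u(\{b\})$. By Jensen's inequality, an expected fraction of at least $\tau^2$ of these edges is satisfied. Since the game has value at most $\zeta$,
$$
\Pr[u\text{ is special}]\le\frac{\zeta}{\tau^2}=\frac1{Q\ell}. \tag{14}
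$$

*Step 2: the linear part is small.* Fix a non-special $u$ with $p:=p_u\le Q\delta$. Put
$$
\Omega=\sum_b\widehat G_u(\{b\})^2,\qquad \Psi=\sum_b\widehat G_u(\{b\})\chi(Z_b).
$$
Since $\beta\le1/2$, we have $\mathbb E\chi^4\le\max\chi^2\le1/\delta$. Expanding the fourth power gives $\mathbb E\Psi^4\le3\Omega^2+\tau^2\Omega/\delta$. By Hölder's inequality,
$$
\Omega^4=\big(\mathbb E[G_u\Psi]\big)^4\le\big(\mathbb E\,G_u^{4/3}\big)^3\,\mathbb E\Psi^4\le p^3\big(3\Omega^2+\tau^2\Omega/\delta\big).
$$
If $\Omega>\tau^2/\delta$, this implies $\Omega^2\le4p^3$. In either case, using $p\le\ell^{-4}$,
$$
\Omega\le2p^{3/2}+\frac{\tau^2}{\delta}\le\frac{2p+\delta}{\ell^2}. \tag{15}
$$

*Step 3: vote counts concentrate.* Condition on the same $u$, and let $T=|B\cap D_s|/N$. Averaging over the seats gives $\mathbb E[T\mid Y]=\mathbb E[G_u(Z)\mid Y]$, so $\mathbb ET=p$. The seats are independent given $Y$, so
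$$
\mathbb E\operatorname{Var}(T\mid Y)\le\frac pN=\frac{p\delta}{\ell^2}.
$$
By (12), the variables $\mathbb E[\chi(Z_b)\mid Y_b]$ are independent, with mean zero and second moment
$$
\rho=\frac{(s-1)\beta}{1-\beta}\le s\beta\le2s\delta<1 .
$$
Their products over distinct sets $J$ are orthogonal. Also, $\sum_J\widehat G_u(J)^2=\mathbb E\,G_u^2\le p$. Hence
$$
\operatorname{Var}\big(\mathbb E[T\mid Y]\big)=\sum_{J\ne\emptyset}\rho^{|J|}\widehat G_u(J)^2\le2s\delta\,\Omega+4s^2\delta^2p .
$$
Adding the two variance terms, and using (15) and $s\delta\le\ell^{-4}$, gives
$$
\operatorname{Var}T\le\frac{s\delta\,(9p+2\delta)}{\ell^2}. \tag{16}
$$

*Step 4: summing over layers.* Let $\Gamma_u=\sum_s\Pr[\,|B\cap D_s|\ge h_s\mid u]$, so that $\Gamma(B)=\mathbb E_u\Gamma_u$. Continue with the same $u$.

At most $p/((1-3\varepsilon)\delta)$ layers satisfy $(1-3\varepsilon)s\delta<p$, and each contributes at most $1$. In any other layer, meeting the quota requires
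$$
T\ge(1-2\varepsilon)s\delta\ge p+\varepsilon s\delta .
$$
By (16) and Chebyshev's inequality, this has probability at most $(9p/\delta+2)/(\varepsilon^2\ell^2s)$. Since $\mathsf H_Q\le\ell$,
$$
\Gamma_u\le\frac{p_u/\delta}{1-3\varepsilon}+\frac{9p_u/\delta+2}{\varepsilon^2\ell}. \tag{17}
$$

Every vertex has $\Gamma_u\le Q$. So (17) also holds when $p_u>Q\delta$, and by (14) the special vertices contribute at most $1/\ell$ to $\Gamma(B)$. Averaging over $u$ and using (13),
$$
\Gamma(B)\le\Big(\frac1{1-3\varepsilon}+\frac9{\varepsilon^2\ell}\Big)\sigma(B)+\frac2{\varepsilon^2\ell}+\frac1\ell .
$$
For large $k$, this is at most $(\sigma(B)+\varepsilon)/(1-4\varepsilon)$. ∎

**Proof of Theorem 4.4.** We turn the panels into markets with common threshold $\alpha$.

*Construction.* Add one *hub* voter of stake $\varepsilon$, and let $M=\lceil1/\sigma_*\rceil$. For each layer $s$ and each panel $D$ of positive probability in that layer, create $M$ markets. Each has gain
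$$
\pi_j=(1-4\varepsilon)\frac{\Pr[D_s=D]}{M}\le\sigma_* .
$$
The committee of such a market consists of $D$, the hub, and a new *private* voter with stake
$$
\frac{\varepsilon+h_s\sigma_*}{\alpha}-\varepsilon-N\sigma_* .
$$
By (11), this stake is at least $\varepsilon(1/\alpha-1)-1/N+\sigma_*$, which is at least $\sigma_*$ for large $k$. All $k$ committee members commit their entire stake, so
$$
\theta_j=\varepsilon+h_s\sigma_* .
$$

For fixed $k$, there are $O(|E|)$ ordinary voters and $O(|E|^N)$ panels, and $M=O(|E|)$. The panel probabilities are rational and can be computed by enumeration. The construction therefore takes deterministic polynomial time.

*Games of value at most $\zeta$.* We verify (1) with $\gamma=1$. Fix $B$ and $C$, and let $B_0$ be the set of ordinary voters in $B$. Divide $C$ into three groups.

1. Markets whose private voter is in $B$. Each has gain at most $\sigma_*$, which is at most that voter's stake.
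2. Other markets with $d_j(B)\ge\sigma_*$. Each has gain at most its shortfall.
3. All remaining markets.

Suppose $j$ lies in the third group. If the hub were not in $B$, then (11) would give
$$
d_j(B)\ge\varepsilon+h_s\sigma_*-N\sigma_*\ge\sigma_*,
$$
which is impossible in this group. So the hub is in $B$, and $d_j(B)=\sigma_*(h_s-|B_0\cap D|)^+$. This is less than $\sigma_*$, so $|B_0\cap D|\ge h_s$.

By Lemma A.4, a nonempty third group therefore has total gain at most
$$
(1-4\varepsilon)\Gamma(B_0)\le\sigma(B_0)+\varepsilon .
$$
The right side is the stake of the ordinary voters in $B$ together with the hub. The three groups use disjoint terms on the right side of (1), so the pair is $1$-secure.

*Games of value at least $1-\zeta$.* Take the coalition of Lemma A.3 together with the hub. It has stake $1+\varepsilon$. It has zero shortfall on markets whose total gain is at least $(1-4\varepsilon)(1-\varepsilon)\ln k$.

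*Rescaling.* Since $(1-6\varepsilon)(1+\varepsilon)<(1-4\varepsilon)(1-\varepsilon)$, we can fix a rational $\Lambda$ with
$$
(1-6\varepsilon)\ln k<\Lambda<\frac{(1-4\varepsilon)(1-\varepsilon)}{1+\varepsilon}\ln k .
$$
Divide every gain by $\Lambda$. If the game has value at most $\zeta$, the pair becomes $\Lambda$-secure, and hence $((1-\eta)\ln k)$-secure. If the game has value at least $1-\zeta$, the coalition above still gains more than its stake, so the pair is not economically secure. Theorem A.2 completes the proof. ∎

### A.5 Proof of the Reward Separation

**Proof of Proposition 5.2.** Use the voters and markets of the star profile with $\xi=\alpha/4$ and $\pi=\alpha/2$, so that $r_j=1/2$. Voters may now commit to any market. Let $c_{0j}=0$ for all $j$, and let $c_{ij}=1$ for all $i\ge1$ and all $j$.

*Part 1.* The profile in which voter $j$ alone commits $1$ to market $j$ passes the proportional certificate.

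*Part 2.* Suppose pools $(R_j)$ provide liveness under the proportional certificate, with set $H$ and commitments $w_H^\star$. Let the unit-stake voters outside $H$ commit nothing. If $0\notin H$, let voter $0$ commit $\xi$ to every market. The resulting profile must pass the certificate.

Since $W_j\ge1/2>\xi$, each market $j$ has a participating unit-stake voter $i$, who must belong to $H$. This voter does not gain by leaving that market alone, so $R_jw_{ij}/W_j\ge1$. As $w_{ij}\le1$, we get $R_j\ge W_j>0$.

Voter $0$'s payoff is then strictly increasing in each of its commitments. So it also commits $\xi$ to every market when $0\in H$. Its load condition reads $\sum_j\xi/(2W_j)\le\xi$, that is, $\sum_j1/W_j\le2$. By Cauchy–Schwarz,
$$
\sum_jR_j\ge\sum_jW_j\ge\frac{m^2}{\sum_j1/W_j}\ge\frac{m^2}2 .
$$

*Part 3.* Set $R_j=1+\xi\le5/4$ and consider the star profile. In market $j$:

- Voter $0$ maximizes its payoff by committing its entire stake.
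- Voter $j$ receives $(1+\xi)x/(x+\xi)-1\le0$ from a commitment $x\in(0,1]$, with equality at $x=1$.
- Any other voter receives $(1+\xi)x/(1+\xi+x)-1<0$ from entering with $x\in(0,1]$.

Payoffs add across markets, so the star profile is an equilibrium. It has $k=2$, and by (4) it has a charging scheme of level $3/2=1+1/k$. Lemma 3.4 shows that it is admitted. Taking $H=V$ gives liveness. ∎
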